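# Random Bayesian networks with bounded indegree, one node at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Pearl (2014) estimated the size, moralization cost and Markov blanket size of a random Bayesian network with $n$ nodes and at most $k$ parents per node. We prove their Big-O bounds by direct counting whenever $k\ln n\le n/2$. For $n\ge 4k^2$, we obtain two-term expansions with error bounds by adding the nodes one at a time. The expansions correct the constants in their finer estimates. We also prove their time bound for finding a minimal d-separator, show that the expected cost is sublinear in $n$ for fixed $k$, and compute the expected number of isolated nodes exactly. Their bound of $k$ on separator size holds for a smallest d-separator. For $k\ge2$ it fails for general inclusion-minimal ones.

## 1 INTRODUCTION

The cost of working with a Bayesian network (BN) depends on the shape of its directed acyclic graph (DAG). To describe the typical shape, Chen and Pearl (2014) studied a random BN $G_{n,k}$ with $n$ nodes, each having at most $k\ll n$ parents. Their main result consists of the following claims.

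- **(A)** The expected number of edges is $O(kn-k^2\ln n)$.
- **(B)** Moralization adds $O(k^2n-k^3\ln n)$ edges in expectation.
- **(C)** The expected size of a Markov blanket is $O(k^2-k^3\ln n/n)$.
- **(D)** Minimal d-separators have size at most $k$.
- **(E)** A minimal d-separator can be found in expected time $O(k^2(k^3+1)n-k^2\ln n)$.

They also show that for fixed $k\ge2$, the probability of having an isolated node tends to zero. Their method is to approximate the probability of a small configuration at given positions in the node ordering, and then sum over the positions. It needs identities for partial binomial sums and, for (E), a case analysis of path types and orderings of five nodes.

In this paper, we replace that method by shorter arguments. Claims (A)–(C), for $k\ln n\le n/2$, and claim (E), for all $n$ and $k$, follow from counting what one node can contribute. The finer estimates behind (B) and (C) follow, for $n\ge4k^2$, from one exact recurrence, equation (5). Isolated nodes are counted by a telescoping product.

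Some of the original statements cannot be proved as printed. The finer estimates behind (A)–(C) have incorrect constants, which we correct in Sections 4, 5 and 8. Claim (D) is true for a smallest d-separator, which is what the original argument shows. It is false for $k\ge2$ if every inclusion-minimal d-separator is meant. Section 6 proves both facts.

The model is the order-modular prior of Friedman and Koller (2000), and the independence of parent sets given the ordering is its defining feature. One-step recursions are standard for growing random graphs. Engel and Schmid (2026), for example, use them to study Markov equivalence classes. Mengshoel (2007) studied the expected number of moral edges in random bipartite BNs. In the related model where each node draws exactly $k\ge2$ parents, Janson (2023) showed that the last node has on the order of $n^{1-1/k}$ ancestors, in our orientation; see also Burghart (2026). Our bound (6) is an analogue of the first-moment bound in his Lemma 2.2. Van der Zander and Liśkiewicz (2019) find minimal d-separators in linear time by a different algorithm. None of these results is used in our proofs. We know of no other derivation of the Chen–Pearl estimates.

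## 2 THE MODEL

Let $n\ge2$ and $k\ge1$. Write $[m]=\{1,\dots,m\}$, and let
$$N_m=\sum_{i=0}^k\binom mi$$
be the number of subsets of $[m]$ with at most $k$ elements.

Chen and Pearl draw uniformly from all pairs consisting of an ordering of the nodes and a DAG of indegree at most $k$ that respects it. Every ordering occurs in $N_0N_1\cdots N_{n-1}$ pairs, so their definition is equivalent to the following one.

**Definition 1.** *(Random Bayesian Network)* Number the nodes $1,\dots,n$ in a uniformly random order. Independently for $m=0,\dots,n-1$, give node $m+1$ a parent set $S_m$, uniform among the $N_m$ subsets of $[m]$ with at most $k$ elements. The resulting DAG is $G_{n,k}$.

Unless stated otherwise, we condition on the ordering and identify nodes with their numbers. The first $m$ nodes then form a copy of $G_{m,k}$ that is independent of $S_m$.

Let $D_m=|S_m|$. By symmetry, for distinct $u,v\in[m]$,
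$$P(u\in S_m)=\frac{E[D_m]}{m}\le\frac km,\qquad P(u,v\in S_m)=\frac{E\binom{D_m}2}{\binom m2}.\tag{1}$$

The two structural properties noted by Chen and Pearl can be read off from this description. Edges into different nodes are independent by definition. Two edges into node $m+1$ are dependent when $m>k$. Indeed, $S_m\setminus\{v\}$ is uniform among sets of size at most $k-1$ given $v\in S_m$, and among sets of size at most $k$ given $v\notin S_m$. Its mean size is strictly larger in the second case, and by symmetry so is its probability of containing $u$. When $m\le k$, the size constraint is vacuous and the two edges are independent.

## 3 MATHEMATICAL TOOLS

We use one counting bound and one estimate. Constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$. Put $K=\binom{k+1}2$.

The *moral graph* of a DAG is the union of the cliques formed by each node together with its parents. A node accounts for at most $k$ edges from its parents and at most $\binom k2$ edges between them. This gives the counting bound.

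**Lemma 1.** *A DAG with $s$ nodes and indegree at most $k$ has at most $ks$ edges. Moralization adds at most $\binom k2s$ edges, so its moral graph has at most $Ks$ edges.*

To put such bounds in the form (A)–(C), note that
$$n\le2(n-k\ln n)\qquad\text{when }k\ln n\le n/2.\tag{2}$$
Any fixed fraction below $1$ could replace $1/2$, with a different constant. Some restriction is needed, because the expressions in (A)–(C) are not positive when $k\ln n\ge n$.

The estimate says that a late node seldom has fewer than $k$ parents.

**Lemma 2.** *Let $J_m=k-D_m$. For $m\ge4k$,*
$$E[J_m]=\frac km+O\Big(\frac{k^2}{m^2}\Big),\qquad E\binom{J_m}2=O\Big(\frac{k^2}{m^2}\Big).$$

*Proof.* Let $p_j=P(J_m=j)=\binom m{k-j}/N_m$, and let $r=k/(m-k+1)\le1/3$. For $1\le j\le k$,
$$\frac{p_j}{p_{j-1}}=\frac{k-j+1}{m-k+j}\le r,$$
with equality at $j=1$. Hence $p_j\le r^j$. It follows that $p_0=1-O(r)$, that $p_1=r+O(r^2)$, and that $\sum_{j\ge2}j^2p_j=O(r^2)$. Finally, $r=k/m+O(k^2/m^2)$. ∎

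## 4 BASIC PROPERTIES

We begin with $a_n$, the expected number of edges of $G_{n,k}$.

**Theorem 1.** *(Expected Size) We have $a_n\le kn$, so (A) holds when $k\ln n\le n/2$. If $n\ge4k$, then*
$$a_n=kn-k\ln(n/k)+O(k^2).\tag{3}$$

*Proof.* The first statement follows from Lemma 1 and (2). For the second, write $kn-a_n=\sum_{m<n}E[J_m]$. The terms with $m<4k$ total at most $4k^2$. By Lemma 2, the others total $k\ln(n/k)+O(k)$. ∎

Averaged over the ordering, a given node has $a_n/n$ parents in expectation, and a given edge $X\to Y$ has probability $a_n/(n(n-1))$.

## 5 MORAL GRAPH AND MARKOV BLANKET ANALYSIS

Let $b_n$ be the expected number of edges in the moral graph of $G_{n,k}$. This one quantity determines both the cost of moralization and the size of the Markov blanket.

### 5.1 Moral Graph

**Theorem 2.** *(Moralization) The expected number of added edges satisfies $b_n-a_n\le\binom k2n$, so (B) holds when $k\ln n\le n/2$. If $n\ge4k^2$, then*
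$$b_n=\binom{k+1}2n-\binom{k^2+1}2\ln\frac n{k^2}+O(k^4),\tag{4}$$
*and*
$$b_n-a_n=\binom k2\Big(n-(k^2+k+2)\ln\frac n{k^2}\Big)+O(k^4).$$

*Proof.* The first statement again follows from Lemma 1 and (2).

When node $m+1$ arrives, the moral graph gains a clique on $S_m\cup\{m+1\}$. The clique has $\binom{D_m+1}2$ edges, and all are new except the existing moral edges that lie inside $S_m$. Since $S_m$ is independent of the existing graph, (1) gives, for every $k$ and every $m\ge2$,
$$\boxed{\,b_{m+1}-b_m=E\binom{D_m+1}2-\frac{b_m}{\binom m2}\,E\binom{D_m}2.\,}\tag{5}$$

It remains to sum this recurrence. Let $\delta_m=Km-b_m$, so that $0\le\delta_m\le Km$ by Lemma 1. Take $m\ge4k^2$. Substituting $D_m=k-J_m$ and applying Lemma 2, we get
$$\begin{aligned}
E\binom{D_m+1}2&=K-kE[J_m]+E\binom{J_m}2=K-\frac{k^2}m+O\Big(\frac{k^3}{m^2}\Big),\\
E\binom{D_m}2&=\binom k2-(k-1)E[J_m]+E\binom{J_m}2=\binom k2+O\Big(\frac{k^2}m\Big).
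\end{aligned}$$
Also $b_m/\binom m2=2K/m+O\big((k^2+\delta_m)/m^2\big)$. Since $k^2+2K\binom k2=\binom{k^2+1}2$, equation (5) becomes
$$\delta_{m+1}-\delta_m=\binom{k^2+1}2\frac1m+O\Big(\frac{k^4+k^2\delta_m}{m^2}\Big).$$

We sum this twice, starting from $\delta_{4k^2}=O(k^4)$. First, the bound $\delta_m\le Km$ makes the right side $O(k^4/m)$, so $\delta_m=O(k^4\ln(m/k^2))$. With this improved bound, the error terms total
$$O\Big(k^6\sum_{m\ge4k^2}\frac{\ln(m/k^2)}{m^2}\Big)=O(k^4).$$
Therefore $\delta_n=\binom{k^2+1}2\ln(n/k^2)+O(k^4)$, which is (4). The last formula follows by subtracting (3), because $\binom{k^2+1}2-k=\binom k2(k^2+k+2)$ and $k\ln k=O(k^4)$. ∎

### 5.2 Markov Blanket

The Markov blanket of a node is its set of neighbors in the moral graph. A given node has a uniformly random position in the ordering, so its expected number of neighbors is exactly $2b_n/n$. Lemma 1, (2) and (4) now give the following.

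**Theorem 3.** *(Markov Blanket) Averaged over the ordering, the expected size of the Markov blanket of a given node is at most $k(k+1)$, so (C) holds when $k\ln n\le n/2$. If $n\ge4k^2$, the expected size is*
$$k(k+1)-k^2(k^2+1)\frac{\ln(n/k^2)}n+O\Big(\frac{k^4}n\Big).$$

## 6 d-SEPARATOR ANALYSIS

We turn to claims (D) and (E). A set $Z$ not containing $X$ or $Y$ *d-separates* them if it blocks every path between them. A path is blocked if it has a non-collider in $Z$, or a collider such that neither it nor any of its descendants is in $Z$. A d-separator is *minimal* if no proper subset of it is a d-separator. Adjacent nodes have no d-separator.

### 6.1 Maximum Size

**Theorem 4.** *(Separator Size)*

*(a) In a DAG of indegree at most $k$, any two nonadjacent nodes have a minimal d-separator of size at most $k$. For $n\ge k+2$, this bound cannot be lowered.*

*(b) If $k\ge2$ and $n\ge3$, then with positive probability $G_{n,k}$ has a minimal d-separator of size $\lfloor(n-1)/2\rfloor$.*

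*Proof.* (a) We use the classical argument with parent sets (Pearl, 1988), as do Chen and Pearl. Let $X$ precede $Y$ in a topological order, and let $Z$ be the parent set of $Y$. Consider a path from $Y$ to $X$.

If the path starts with $Y\leftarrow W$, then $W\ne X$ is a non-collider in $Z$. Otherwise it starts with an edge out of $Y$. It cannot be directed all the way to $X$, so it has a first collider. That collider and its descendants come after $Y$ and so lie outside $Z$.

Thus $Z$ is a d-separator, and it contains a minimal one. For sharpness, the DAG formed by $k$ paths $X\to U_i\to Y$ requires all $k$ nodes $U_i$.

(b) Let $s=\lfloor(n-1)/2\rfloor$. Take the edges $X\to U_i\to W_i$ for $1\le i\le s$, together with $W_1\to\dots\to W_s=Y$. Leave any remaining node isolated. This DAG has indegree at most $2$, so it has positive probability.

Every path from $X$ to $Y$ begins with $X\to U_i\to W_i$ for some $i$. Hence $\{U_1,\dots,U_s\}$ is a d-separator. Any subset omitting $U_i$ fails to block the directed path through $U_i$, so this d-separator is minimal. ∎

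### 6.2 Complexity

Let $A$ consist of $X$, $Y$ and their ancestors, and let $G_A$ be the subgraph induced by $A$. Chen and Pearl consider a variant of the algorithm of Acid and de Campos (1996) and Tian et al. (1998). It moralizes a subgraph of $G_A$ and runs two breadth-first searches. They measure its running time by
$$T=(\text{edges of }G_A)+(\text{edges added in the moralization}).$$
We keep this measure. Our bounds hold whichever subgraph is moralized, including $G_A$ itself.

**Theorem 5.** *(Cost) We always have $T\le Kn$, so (E) holds for all $n$ and $k$. Moreover, for any given $X$ and $Y$,*
$$E[T]\le K\big(2+6n^{1-1/k}\big)\quad\text{if }k\ge2,\qquad E[T]\le4+2\ln n\quad\text{if }k=1.$$

*Proof.* Lemma 1 gives $T\le K|A|\le Kn$. Since $Kn\le k^2(k^3+1)n-k^2\ln n$, this proves (E).

For the sharper bounds, we estimate $E|A|$. Fix nodes $j<x$. A directed path from $j$ to $x$ is determined by its set of intermediate nodes, and its edges are independent because they enter different nodes. By (1), the union bound, and the inequality $1+ku\le(1+u)^k$ for $u\ge0$,
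$$\begin{aligned}
P(j\text{ is an ancestor of }x)&\le\frac k{x-1}\prod_{v=j+1}^{x-1}\Big(1+\frac k{v-1}\Big)\\
&\le\frac k{x-1}\Big(\frac{x-1}j\Big)^k\le\frac{kn^{k-1}}{j^k}.
\end{aligned}\tag{6}$$
For $k=1$, the expected number of ancestors of $x$ is therefore at most $1+\ln n$. For $k\ge2$, put $t=k^{1/k}n^{1-1/k}$. The expected number is then at most
$$\int_0^\infty\min\{1,(t/u)^k\}\,du=\frac k{k-1}\,t\le3n^{1-1/k},$$
because $k^{1/k}<3/2$. Apply this to $X$ and to $Y$, add $2$ for the nodes themselves, and multiply by $K$. ∎

Chen and Pearl also give the explicit asymptotic bound $k^3(k-1)^2n/20+k^2n/4-k^2\ln n$. Theorem 5 implies it for all sufficiently large $n$, uniformly in $k$. For $k\ge3$ and $n\ge17$, their expression already exceeds $Kn$. For $k\le2$, our bounds are $o(n)$.

## 7 ISOLATED NODES

The probability that a node is isolated turns out not to depend on its position.

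**Theorem 6.** *(Isolated Nodes) The expected number of isolated nodes is exactly $n/N_{n-1}$. For $k\ge2$, the probability that there is an isolated node is at most $2/(n-1)$.*

*Proof.* Node $x$ is isolated exactly when $S_{x-1}=\emptyset$ and $x\notin S_m$ for $x\le m<n$. Of the $N_m$ choices for $S_m$, exactly $N_{m-1}$ avoid $x$. So the probability is
$$\frac1{N_{x-1}}\prod_{m=x}^{n-1}\frac{N_{m-1}}{N_m}=\frac1{N_{n-1}}.$$
Summing over $x$ gives the expectation. For $k\ge2$ we have $N_{n-1}\ge\binom n2$, and Markov's inequality completes the proof. ∎

For $k\le n$ we have $N_{n-1}\ge\binom nk$. This recovers the upper bound $k!\,n/(n-k+1)^k$ that Chen and Pearl give for the expectation.

## 8 COMPARISON WITH THE EARLIER ESTIMATES

The table sets Theorems 1–3 beside the original finer estimates, for fixed $k$. The errors in the last column are $O_k(1)$ in the first two rows and $O_k(1/n)$ in the third.

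| Expected value | Chen and Pearl (2014) | Proved here |
|---|---|---|
| Edges | $kn-\frac{k(k+3)}2\ln n$ | $kn-k\ln n$ |
| Edges added by moralization | $\frac{3k(k-1)}8n-\frac{k(k-1)(7k+1)}4\ln n$ | $\binom k2\big(n-(k^2+k+2)\ln n\big)$ |
| Markov blanket size | $\frac{k(3k+5)}4-\frac{k(7k^2-5k+2)}2\cdot\frac{\ln n}n$ | $k(k+1)-k^2(k^2+1)\frac{\ln n}n$ |

The first row can be checked by hand at $k=1$. There $E[D_m]=m/(m+1)$, so $a_n=n-\sum_{m=1}^n1/m$, whereas the earlier estimate is $n-2\ln n$.

For $k\ge2$, the other two rows differ already in the leading term. The earlier calculation writes the probability that node $z$ has two given parents as a difference of nearly equal quantities, and then replaces $N_{z-1}$ by $\binom zk$. The resulting error has order $z^{-2}$, the same order as the probability itself.

That calculation counts v-structures, several of which may produce the same moral edge, but this does not explain the gap. As in (5), node $m+1$ creates
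$$\Big(1-\frac{a_m}{\binom m2}\Big)E\binom{D_m}2=\binom k2+O_k(1/m)$$
v-structures in expectation. Their expected total is therefore $\binom k2n+O_k(\ln n)$, with the same leading term as in Theorem 2.

## 9 CONCLUSION

The Big-O bounds of Chen and Pearl follow from the indegree bound alone, in the ranges stated above. The randomness of the model enters in the finer results, and each of these needs only a short computation. The size is a sum over nodes, and the moral graph obeys recurrence (5). Ancestors and isolated nodes are handled by telescoping products. We have treated expectations only, and have not addressed the variance analysis that Chen and Pearl proposed.
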